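# Shared Randomness in Mean-Field Sampling for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field sampling controls one global agent and $n$ local agents by letting each agent act on the states of $k\ll n$ others. Agents who see different samples may choose incompatible actions. We ask how many random bits they must *share* to avoid this, when private random bits are free. For large populations with $d$ local states and $b$ shared bits, we prove that the normalized minimax optimality gap has order

$$\min\left\{1,\ \ \frac{d}{2^b}+\frac{\sqrt d}{k^{1/4}},\ \ \sqrt{\frac dk}+\sqrt{\frac{n\ln d}{k\,2^b}}\right\}.$$

This is tight for every fixed $d$, and tight with universal constants outside a short range of $b$. For fixed $d$, the gap falls to $k^{-1/4}$ after $\frac14\log_2k$ shared bits and stays there until $\log_2(n/\sqrt k)$ bits. It reaches $k^{-1/2}$ only at $\log_2n$ bits. With no shared bits it is a constant. In particular, the $\tilde O(1/\sqrt k)$ guarantee stated for `SUBSAMPLE-MFQ` fails, and no other choice of policy restores it under independent sampling.

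## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team of agents maximizes a common reward. When the team is large, no agent can afford to read the joint state. Mean-field methods replace the joint state by a histogram, but computing that histogram still requires hearing from everyone.

Anand, Karmarkar and Qu (2025), henceforth AKQ, proposed to sample instead. Their algorithm `SUBSAMPLE-MFQ` solves a system with only $k$ local agents. During execution, every agent draws its own random subset of the population and plays its part of the joint action that is optimal for that subset. AKQ state an optimality gap of $\tilde O(1/\sqrt k)$. Their last appendix suggests reusing samples to save random bits, and asks how little randomness suffices.

Sharing randomness also affects coordination. When two joint plans are almost equally good, independent samples send different agents to different plans, and a mixture of two good plans can be bad. This leads to our question: *If private randomness is free, how does the best achievable gap depend on the number of random bits that the agents have in common?*

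**Contributions.** We answer this question in the model of AKQ.

**A sharp trade-off.** For a fixed number of local states and a large population, the minimax gap is as follows (Theorem 4.3).

| Shared bits $b$ | Order of the gap |
|---|---|
| from $0$ to $\frac14\log_2 k$ | $2^{-b}$ |
| from $\frac14\log_2k$ to $\log_2(n/\sqrt k)$ | $k^{-1/4}$ |
| from $\log_2(n/\sqrt k)$ to $\log_2 n$ | $\sqrt{n/(k2^b)}$ |
| at least $\log_2n$ | $k^{-1/2}$ |

Agents can spend shared bits on rounding private samples to a common estimate, or on choosing a common sample. Our main lower bound shows that no combination of these, and no other strategy, beats the better of the two. It allows agents to choose whom to observe, and it holds even if the local agents see the entire state.

**Consequences for mean-field sampling.** We give an MDP with two local states on which `SUBSAMPLE-MFQ` has a constant gap for every odd $k$ (Proposition 4.1). We also determine the gap, up to universal constants, when $b$ counts *all* random bits. This answers the question of AKQ for large populations (Theorem 4.4).

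**Related work.** *Mean-field sampling.* Anand and Qu (2024) introduced subsampling for a global decision-maker. Later work treats graphon interactions (Anand et al., 2026) and approximate Nash equilibria (Anand and Karmarkar, 2026). These papers aim at the rate $\tilde O(1/\sqrt k)$ and do not study its dependence on shared randomness. Our comparison with an infinite population is of a standard kind (Gast et al., 2012; Motte and Pham, 2022).

*Replicability.* A replicable algorithm uses a shared seed to return the same answer on independent samples. Impagliazzo et al. (2022) showed that one coin needs about $1/(\epsilon^2\rho^2)$ samples for accuracy $\epsilon$ and disagreement probability $\rho$. Hopkins et al. (2024) treat high dimensions through isoperimetry. Setting $\epsilon=\rho$ in these results predicts the exponent $1/4$. Dixon et al. (2023) estimate $d$ coins with $\log_2(d/\rho)$ shared bits and prove an $\Omega(\log d)$ lower bound. Related results are due to Chase et al. (2024), Hopkins and Moran (2025), and Chen et al. (2026). All these models hand each run an independent sample. Our agents may use the seed to look at the same individuals, so those lower bounds do not apply, and the exponent $1/4$ can eventually be beaten.

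*Samplers.* The randomness needed to estimate an average from few queries was studied by Canetti et al. (1995) and, for averaging samplers, by Radhakrishnan and Ta-Shma (2000). Their lower bounds count every random bit. Agreement with no shared bits is pseudodeterminism, which requires linearly many queries for averages (Goldreich et al., 2013). Grossman and Liu (2019) separate the bits that determine an algorithm's output from the others. To our knowledge, the trade-off with free private coins, a bounded shared seed and a free choice of sample was not known, even for two states.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. For a set or list $\Delta$ of agents, $F_{s_\Delta}$ is the empirical distribution of their states. We put $L=2^b$ and $H=1/(1-\gamma)$. The letters $c,C$ denote positive universal constants.

### 2.1 Problem formulation

We use the model of AKQ. The state is $s=(s_g,s_1,\dots,s_n)\in\mathcal S_g\times\mathcal S_l^n$, and the action is $a=(a_g,a_1,\dots,a_n)\in\mathcal A_g\times\mathcal A_l^n$. Given $(s,a)$, the next states are independent, with

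$$s_g'\sim P_g(\cdot\mid s_g,a_g),\qquad s_i'\sim P_l(\cdot\mid s_i,s_g,a_i).$$

The reward is $r(s,a)=r_g(s_g,a_g)+\frac1n\sum_i r_l(s_i,s_g,a_i)$. Let $V^\pi$ be the $\gamma$-discounted value of a policy $\pi$, and let $V^*$ be the centralized optimum. The MDP is known to the agents, which only strengthens our lower bounds.

**Assumption 2.1** (Finite spaces, bounded rewards). All state and action spaces are finite, and $|\mathcal S_l|\le d$. The rewards $r_g,r_l$ are nonnegative, and $r_g+r_l\le1$.

**Assumption 2.2** (Large population). We have $d\ge2$, $\gamma\in[\frac12,1)$ and $n\ge\max\{10^6k^2\ln d,\ kH^2\}$.

For fixed $d$ and $\gamma$, this covers the regime $k=O(\log n)$ emphasized by AKQ. We have not optimized constants.

**Definition 2.3** ($(k,L)$-policy). All agents see one uniform seed $\omega\in[L]$, and each has unlimited independent private coins. At every step, each agent sees the global state and its own state. It then selects at most $k$ local agents, sees their states, and acts. The selection and the action may depend on its identity, the seed, its private coins and everything it has seen so far.

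**Definition 2.4** (Minimax gap). With the supremum over MDPs satisfying Assumption 2.1, let

$$G=(1-\gamma)\ \sup_{\text{MDP}}\ \inf_{(k,L)\text{-policies }\pi}\ \max_s\ \big[V^*(s)-V^\pi(s)\big].$$

Define $G^{\rm det}$ in the same way for policies without private coins. Define $G^{\rm unif}$ for policies in which every sample is a fresh, private, uniform $k$-subset.

**Motivating example: choosing a meeting point.** Each local agent starts at one of two sites, $+1$ or $-1$. At time $0$, the global agent chooses a site and stays there forever. Simultaneously, each local agent names a site. It is placed there with probability $\frac12$, and otherwise remains where it was. From time $1$ on, nobody moves, and a local agent earns $1$ per step if it is at the global agent's site.

The best joint action is for everyone to name the more populated site. Near a tie, the choice of site hardly matters, but agreement matters a great deal.

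## 3 Algorithmic Approach: Agreeing on a Plan

### 3.1 Overview of approach

**Offline planning.** A *plan* $\lambda$ assigns to each history of global states a global action and a map $\mathcal S_l\to\mathcal A_l$. Following a plan requires no information about other local agents. Let $v^\lambda_{s_g}(x)\in[0,H]$ be its value in the system with one local agent, started at $(s_g,x)$. For $\nu\in\mathbb R^{\mathcal S_l}$, put

$$W(s_g,\nu)=\max_\lambda\ \langle\nu,v^\lambda_{s_g}\rangle,$$

and fix a maximizer $\lambda(s_g,\nu)$. One exists because plans form a compact product of finite sets, on which the discounted value is continuous.

**Online execution.** The agents try to reach the same estimate $\nu$ of the initial histogram. They then follow the plan for that estimate.

### 3.2 Algorithm description

> **Algorithm 1: `AGREE-MF`**
> 1. At time $0$, every agent $i\in\{g\}\cup[n]$ runs an agreement protocol and obtains a vector $\nu_i$.
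> 2. From then on, agent $i$ plays its part of $\lambda(s_g(0),\nu_i)$.

We use one of three protocols.

- **Common sample.** Lists $\Delta_1,\dots,\Delta_L\in[n]^k$ are fixed in advance. Everyone outputs $F_{s_{\Delta_\omega}}$.
- **Shifted grid.** Each agent draws a private uniform $k$-subset $\Delta$. It rounds every coordinate of $F_{s_\Delta}$ down to the grid $w(\mathbb Z+\omega/L)$, where $w=(dk)^{-1/4}$.
- **Coupled noise.** Maps $\rho_1,\dots,\rho_L$ are fixed in advance by sampling from a coupling of Gaussians (Appendix D). Each agent draws a private uniform $k$-subset $\Delta$ and outputs $\rho_\omega(F_{s_\Delta})$.

These protocols adapt known tools. The first is a random averaging sampler. The second is the rounding used by Dixon et al. (2023), which goes back to Saks and Zhou (1999). The third combines correlated sampling, as used by Bun et al. (2023), with the seed reduction of Newman (1991).

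## 4 Theoretical Guarantees and Analysis Approach

`SUBSAMPLE-MFQ` computes the greedy joint action for an estimate of the $Q$-function with $k$ local agents. The global agent plays its component for a uniform $k$-subset. Each local agent plays its component for a subset consisting of itself and $k-1$ uniform others. All these subsets are independent.

**Proposition 4.1** (Independent samples miscoordinate). *In the meeting-point example, let $k$ be odd, let $n>k$ be even, and start with $n/2$ agents at each site. If the estimated $Q$-function has uniform error below $\gamma H/(4k)$, then `SUBSAMPLE-MFQ` loses exactly $\gamma H/4$.*

This contradicts Theorem 4.2 of AKQ, whose bound tends to zero as $k$ grows and the estimation error vanishes. The step that fails is their Lemma G.4. It needs the joint action assembled from different samples to be greedy for each individual sample.

To state the positive results, define the *cost* of an agreement protocol as

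$$\kappa=\max_{s,\,i}\ \mathbb E\Big[\min\{1,\|\nu_g-F_{s_{[n]}}\|_1\}+\mathbf 1\{\nu_i\ne\nu_g\}\Big].$$

**Theorem 4.2** (Upper bounds). *Under Assumption 2.1, `AGREE-MF` satisfies*

$$(1-\gamma)\big(V^*(s)-V^\pi(s)\big)\le\kappa+\tfrac H2\sqrt{d/n}\qquad\text{for all }s.$$

*The three protocols achieve, respectively,*

$$\kappa\le\sqrt{\frac{2d}k+\frac{2n\ln d}{kL}},\qquad \kappa\le\frac dL+\frac{4d^{3/4}}{k^{1/4}},\qquad \kappa\le\frac{6d\ln(k+1)}L+\frac{7\sqrt d}{k^{1/4}}.$$

Our main result matches these bounds. Put

$$R_{\rm priv}=\frac dL+\frac{\sqrt d}{k^{1/4}},\qquad R_{\rm com}=\sqrt{\frac dk}+\sqrt{\frac{n\ln d}{kL}},$$

$$\Lambda=\begin{cases}\min\{d^{1/4},\log_2(k+1)\}&\text{if }(dk)^{1/4}<L<\sqrt d\,k^{1/4}\log_2(k+1),\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 4.3** (Main result). *Under Assumption 2.2, for every $L\ge1$,*

$$c\,\min\{1,R_{\rm priv},R_{\rm com}\}\ \le\ G\ \le\ C\Lambda\,\min\{1,R_{\rm priv},R_{\rm com}\}.$$

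*The lower bound holds even if every local agent observes the full state.*

Each of the two rates is the minimax gap of a natural subclass.

**Theorem 4.4** (Restricted policies). *Under Assumption 2.2,*

$$c\min\{1,R_{\rm com}\}\le G^{\rm det}\le C\min\{1,R_{\rm com}\},$$

$$c\min\{1,R_{\rm priv}\}\le G^{\rm unif}\le C\Lambda\min\{1,R_{\rm priv}\}.$$

Appendix C sketches the argument, and Appendices D–H give the proofs.

**Remark 4.5** (Budgets independent of $n$). Suppose $k$ and $b$ may not grow with $n$. A small gap $\epsilon$ then requires $k=\Omega(d^2/\epsilon^4)$ and $b\ge\log_2(d/\epsilon)-O(1)$. It is achieved with $k=O(d^2/\epsilon^4)$ and $b=\log_2(d/\epsilon)+\log_2\log_2(d/\epsilon)+O(1)$. With $\log_2n$ shared bits, $k=O(d/\epsilon^2)$ suffices.

**Remark 4.6** (Stationary policies). `AGREE-MF` uses memory and draws its seed once. The agents can instead rerun the protocol with a fresh seed at each step and play only the first move of the plan. This stationary policy satisfies Theorem 4.2 with $H\kappa$ in place of $\kappa$ (Lemma B.2). Our lower bounds concern only the first step. So for fixed $\gamma$, the same rates hold for stationary policies with $b$ shared bits per step.

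## 5 Conclusion and Future Works

The accuracy of mean-field sampling is limited by the agents' ability to agree. For a fixed local state space, private samples alone give a constant gap, and a short shared seed gives $k^{-1/4}$. The statistical rate $k^{-1/2}$ needs a seed of about $\log_2n$ bits, which is enough to choose a common sample.

**Limitations and future work.** The factor $\Lambda$ remains in a range of at most $\frac14\log_2d+\log_2\log_2(k+1)$ bits. We do not treat $k$ comparable to $n$. As in AKQ, an agent selects its whole sample for a step before seeing it, and adaptive selection within a step is left open. Our bounds concern information, and we make no claim that optimal plans are efficiently computable. Finally, the hard instances force a simultaneous, irreversible decision. Systems in which the global agent can announce its plan first may be easier.

## A Mathematical Background

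**Outline of the appendices.**

- Appendix B reduces control to agreement.
- Appendix C sketches the lower bound.
- Appendix D analyzes the three protocols.
- Appendix E constructs the hard MDP and proves Proposition 4.1.
- Appendices F and G prove the lower bounds.
- Appendix H combines them.

Besides Hoeffding's and Pinsker's inequalities, we use the following facts.

**Fact A.1** (Borsuk–Ulam). A continuous odd map from the sphere $S^N$ to $\mathbb R^t$, with $t\le N$, has a zero.

**Fact A.2** (Gaussian inequalities). Let $\xi\sim\mathcal N(0,w^2I_m)$. Then $\mathbb E\|\xi\|_\infty\le w\sqrt{2\ln(2m)}$. Also $\operatorname{Var}f(\xi)\le w^2\,\mathbb E\|\nabla f(\xi)\|_2^2$ for smooth Lipschitz $f$.

**Fact A.3** (Hoeffding decomposition). A square-integrable function $Y$ of independent variables has an orthogonal decomposition $Y=\sum_JY_J$ over sets $J$ of variables. The map $Y\mapsto Y_J$ is linear, and $Y_\emptyset=\mathbb EY$. If $Y$ depends only on the variables in $\Delta$, then $Y_J=0$ unless $J\subseteq\Delta$.

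**Fact A.4** (Correlated sampling; Angel and Spinka, 2019). Any finite family of distributions can be coupled so that each pair disagrees with probability at most twice its total variation distance.

## B Notation and Basic Lemmas

Write $\mu=F_{s_{[n]}}$ and $U(s)=W(s_g,\mu)$.

**Lemma B.1.** $V^*(s)\le U(s)+\frac{H^2}2\sqrt{d/n}$.

*Proof.* Fix $(s,a)$. Let $\alpha(\cdot\mid x)$ be the empirical law of the actions of agents in state $x$, chosen arbitrarily if there are none. The expected next histogram is

$$\mu_\alpha=\sum_{x,a'}\mu(x)\,\alpha(a'\mid x)\,P_l(\cdot\mid x,s_g,a').$$

The reward and $\mu_\alpha$ are affine in $\alpha$, and $W(s'_g,\cdot)$ is convex. Hence $r+\gamma\,\mathbb EW(s_g',\mu_\alpha)$ is maximized over all kernels $\alpha$ by a deterministic one. For a deterministic $\alpha$ it equals $\langle\mu,v^\lambda_{s_g}\rangle$, where $\lambda$ first plays $(a_g,\alpha)$ and then follows $\lambda(s_g',\mu_\alpha)$. So it is at most $U(s)$.

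The next local states are independent, so $\mathbb E\|F_{s'_{[n]}}-\mu_\alpha\|_1\le\sqrt{d/n}$. On probability vectors, $W(s_g',\cdot)$ is $\frac H2$-Lipschitz in $\ell_1$. Therefore

$$r(s,a)+\gamma\,\mathbb EU(s')\le U(s)+\tfrac H2\sqrt{d/n}.$$

Iterating this inequality along an optimal policy proves the lemma. ∎

**Lemma B.2.** *`AGREE-MF` has value at least $U(s)-H\kappa$. Its stationary version has value at least $U(s)-H^2\kappa$.*

*Proof.* Condition on all the estimates. Put $\lambda=\lambda(s_g,\nu_g)$ and $v=v^\lambda_{s_g}$. The team reward is the average over $i$ of $r_g+r_l(s_i,s_g,a_i)$. The expected discounted sum of the $i$th term is $v(s_i)$ if $\nu_i=\nu_g$. Otherwise it is at least $0\ge v(s_i)-H$.

Let $v^*$ be the value vector of $\lambda(s_g,\mu)$. Since $\langle\nu_g,v^*-v\rangle\le0$,

$$\langle\mu,v^*-v\rangle\le\langle\mu-\nu_g,v^*-v\rangle\le H\|\mu-\nu_g\|_1.$$

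The left side is also at most $H$. Taking expectations gives the first claim.

For the stationary version, $U(s')$ is at least the value obtained if everyone follows the continuation of $\lambda$ from $s'$. The same estimate therefore gives $\mathbb E[r(s,a)+\gamma U(s')]\ge U(s)-H\kappa$. Iterating gives the second claim. ∎

## C Proof Sketch

**Step 1: A one-step game.** We build an MDP in which the global agent must choose an action that is both good for the population and predictable from the state and the seed.

**Step 2: Heavy agents.** For a given seed, call a local agent *heavy* if the global agent samples it with probability above $\frac12$. Any dependence of the action on the random states of the other agents makes the action unpredictable.

**Step 3: Few seeds.** After freezing their heavy agents, we use Borsuk–Ulam to make $\Omega(\min\{d,L\})$ seeds fail at once. This gives the term $d/L$.

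**Step 4: Many seeds.** Once $L\gg n/k$, the heavy sets can cover the population, so they cannot be frozen. We instead give each seed an independent random bias and add it to the heavy agents of that seed. These biases nearly cancel in the population histogram, yet each one hides the true bias from its own heavy set. The global agent must then either trust a corrupted sample or rely on private samples and become unpredictable.

## D Proof of the Upper Bounds

*Proof of Theorem 4.2.* The first inequality follows from Lemmas B.1 and B.2. For the costs we may assume $|\mathcal S_l|=d$.

*Common sample.* Draw all $kL$ list entries independently and uniformly. Fix $s_{[n]}$ and $y_1,\dots,y_L\in\{\pm1\}^d$. By Hoeffding's inequality,

$$\Pr\Big[\frac1L\sum_\omega\langle y_\omega,F_{s_{\Delta_\omega}}-\mu\rangle>t\Big]\le e^{-kLt^2/2}.$$

There are $d^n2^{dL}$ choices of $(s_{[n]},y)$. For $t^2=2(n\ln d+dL)/(kL)$, the union bound is below $1$. So some lists have average $\ell_1$ error at most $t$ on every state. The agents never disagree, and $\kappa\le t$.

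For the other two protocols, let $f,f'$ be the private histograms of the global agent and of a local agent. Each satisfies $\mathbb E\|f-\mu\|_2^2\le1/k$, and hence $\mathbb E\|f-\mu\|_1\le\sqrt{d/k}$.

*Shifted grid.* Rounding moves a vector by at most $dw$ in $\ell_1$. The $L$ grids partition $(w/L)\mathbb Z$, so at most $1+L|f_j-f_j'|/w$ of them round $f_j$ and $f_j'$ differently. Thus

$$\kappa\le\sqrt{d/k}+dw+\frac dL+\frac{2\sqrt{d/k}}w\le\frac dL+\frac{4d^{3/4}}{k^{1/4}}.$$

*Coupled noise.* Let $w=d^{-1/2}k^{-1/4}$. There are at most $(k+1)^d$ histograms. By Fact A.4 and Pinsker's inequality, there is a random map $\rho$ on histograms with

$$\rho(f)\sim\mathcal N(f,w^2I_d),\qquad \Pr[\rho(f)\ne\rho(f')]\le\|f-f'\|_2/w.$$

For fixed $f,f'$, put

$$Z(\rho)=\min\{1,\|\rho(f)-f\|_1\}+\mathbf 1\{\rho(f)\ne\rho(f')\}\in[0,2].$$

Then $\mathbb Ee^{Z/2}\le e^{\mathbb EZ}$ and $\mathbb EZ\le dw+\|f-f'\|_2/w$. Draw independent copies $\rho_1,\dots,\rho_L$. By Markov's inequality,

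$$\frac1L\sum_\omega Z(\rho_\omega)\le2\,\mathbb EZ+\frac{6d\ln(k+1)}L$$

except with probability $(k+1)^{-3d}$. So some choice of maps satisfies this for all pairs $f,f'$. Now average over the private samples, using $\mathbb E\|f-f'\|_2\le2/\sqrt k$, and add the sampling error $\sqrt{d/k}$. This gives the third bound. ∎

## E The Hard Instance

Fix $m\ge1$. Let $\mathcal X=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$ and $\Sigma=\{\pm1\}^m$. For $x\in\mathcal X^n$, write $\bar x=\frac1n\sum_ix_i$. Define

$$\operatorname{reg}(\sigma,y)=\|y\|_1-\langle\sigma,y\rangle\qquad(\sigma\in\Sigma,\ y\in\mathbb R^m).$$

This is nonnegative, and it is $2$-Lipschitz in $y$ for the $\ell_1$ norm.

Let $M_1$ be the meeting-point example, with initial global state $\bot$ and no reward at time $0$. For $m\ge2$, choose a code $\mathrm{enc}:\Sigma\to\{\pm1\}^{8m}$ of relative distance at least $\frac14$. A greedy choice works, since a Hamming ball of radius $2m$ has measure at most $e^{-m}<2^{-m}$. Define $M_m$ as follows.

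- The action spaces are $\mathcal A_g=\mathcal A_l=\Sigma$. The state spaces are $\mathcal S_g=\{\bot\}\cup\Sigma$ and $\mathcal S_l=\mathcal X\sqcup([8m]\times\{\pm1\})$, so $|\mathcal S_l|=18m$.
- At $\bot$, the reward is zero and the global action $\sigma$ leads to the global state $\sigma$. A local agent playing $\sigma_i$ keeps its state with probability $\frac12$. Otherwise it moves to $(j,\mathrm{enc}(\sigma_i)_j)$ for a uniform $j$.
- At a global state $\sigma\in\Sigma$, nobody moves and $r_g=0$. A local agent in $x\in\mathcal X$ earns $(1+\langle\sigma,x\rangle)/2$. One in $(j,y)$ earns $\mathbf 1\{y=\mathrm{enc}(\sigma)_j\}$.

From $(\bot,x)$ with $x\in\mathcal X^n$, the first joint action has value

$$\gamma H\Big[\frac{1+\langle\sigma,\bar x\rangle}4+\frac1{2n}\sum_i\big(1-\operatorname{dist}(\sigma,\sigma_i)\big)\Big].\tag{1}$$

Here $\operatorname{dist}$ is the relative distance between codewords, or $\mathbf 1\{\sigma\neq\sigma_i\}$ when $m=1$.

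*Proof of Proposition 4.1.* Apply (1) with $m=1$ and $k$ local agents. The unique optimal action has everyone play the majority sign, and every other action loses at least $\gamma H/(2k)$. So the estimated $Q$-function has the same greedy action. In a balanced population, the majority of the global agent's sample is a uniform sign, independent of all local actions. Each local agent therefore disagrees with it with probability $\frac12$. By (1), the loss is $\gamma H/4$. ∎

Now fix any $(k,L)$-policy for $M_m$. Given the seed $\omega$, the global agent's private coins determine its first sample $\Delta$ and a map from $x_\Delta$ to its first action $A$. Let $q_\omega(\cdot\mid x)$ be the law of $A$, and put

$$\ell_\omega(x)=\sum_\sigma q_\omega(\sigma\mid x)\operatorname{reg}(\sigma,\bar x)+1-\max_\sigma q_\omega(\sigma\mid x),\qquad \ell^*=\max_{x\in\mathcal X^n}\frac1L\sum_\omega\ell_\omega(x).$$

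**Lemma E.1.** *If $\gamma\ge\frac12$, then $(1-\gamma)\max_s[V^*(s)-V^\pi(s)]\ge\ell^*/16$, even if the local agents see the full state.*

*Proof.* Given $(x,\omega)$, each local action is independent of $A$. So it differs from $A$ with probability at least $1-\max_\sigma q_\omega(\sigma\mid x)$. By (1), the expected loss is at least $\gamma H\ell_\omega(x)/8$. ∎

The *heavy set* of a seed is

$$B_\omega=\{i:\Pr[i\in\Delta\mid\omega]>\tfrac12\}.$$

It has at most $2k$ elements. The next lemma is a form of the variance drop inequality (see Madiman and Barron, 2007).

**Lemma E.2.** *Fix $\omega$. Let the $x_i$ be independent, and deterministic for $i\in B_\omega$. Put $q=q_\omega(\cdot\mid x)$ and $\bar q=\mathbb Eq$. Then*

$$1-\max_\sigma\bar q_\sigma\le4\,\mathbb E\big[1-\max_\sigma q_\sigma\big].$$

*Proof.* For private coins $T$, let $Y^T(x)\in\mathbb R^\Sigma$ be the indicator vector of the action, so that $q=\mathbb E_TY^T$. Apply Fact A.3 to the variables outside $B_\omega$. For nonempty $J$, we have $q_J=\mathbb E_T[\mathbf 1\{J\subseteq\Delta\}Y^T_J]$ and $\Pr[J\subseteq\Delta]\le\frac12$. Cauchy–Schwarz gives $\|q_J\|_2^2\le\frac12\mathbb E_T\|Y^T_J\|_2^2$. Take expectations, sum over $J\neq\emptyset$, and use Jensen's inequality:

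$$\mathbb E\|q\|_2^2-\|\bar q\|_2^2\le\tfrac12\big(1-\mathbb E_T\|Y^T_\emptyset\|_2^2\big)\le\tfrac12\big(1-\|\bar q\|_2^2\big).$$

Hence $1-\|\bar q\|_2^2\le2\,\mathbb E[1-\|q\|_2^2]$. Finally, every probability vector $p$ satisfies $1-\max p\le1-\|p\|_2^2\le2(1-\max p)$. ∎

## F The Lower Bound for Few Seeds

**Lemma F.1.** *If $n\ge256km$, then $\ell^*\ge\frac1{96}\min\{1,m/L\}$.*

*Proof.* Let $N=\lfloor m/2\rfloor$, and select $t=\min\{L,\max(1,N)\}\ge\min\{L,m/3\}$ seeds. Set $x_i=e_1$ for the at most $2km$ agents that are heavy for a selected seed. For $\theta\in[-1,1]^m$, draw the other states independently with $\Pr[x_i=\pm e_j]=(1\pm\theta_j)/(2m)$. Then

$$\mathbb E\|\bar x-\theta/m\|_1\le4km/n+\sqrt{m/n}\le\tfrac18.$$

Call a selected seed *good at $\theta$* if $\mathbb E\ell_\omega(x)<\frac1{16}$. By Lemma E.2, some action $\sigma$ then has probability above $\frac34$, averaged over $x$. Call it the *mode*. If in addition $\|\theta\|_1\ge m/2$, the mode satisfies

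$$\langle\sigma,\theta\rangle>0.\tag{2}$$

Otherwise the expected regret would be at least $\frac34\cdot\frac12-2\cdot\frac18=\frac18$.

Suppose $m=1$. The averaged law of $A$ is continuous in $\theta$. If the selected seed were good on all of $[-1,1]$, its mode would be constant, contradicting (2) at one endpoint. So $\ell^*\ge1/(16L)$.

Suppose $m\ge2$. We use the moment curve, as in the proof of Gale's lemma (Matoušek, 2003). For $u\in S^N$, the polynomial $P_u(y)=\sum_{l=0}^Nu_ly^l$ has at most $N$ roots. By compactness, there is $c_0>0$ such that for every $u$, at least $m-N$ of the values $|P_u(1)|,\dots,|P_u(m)|$ are at least $c_0$. Let $\theta_j(u)$ be $P_u(j)/c_0$ clipped to $[-1,1]$. Then $\theta(u)$ is continuous and odd, and $\|\theta(u)\|_1\ge m/2$.

Order $\Sigma$ arbitrarily. For a selected seed $\omega$, let $A^+$ and $A^-$ be its actions in independent experiments with parameters $\theta(u)$ and $-\theta(u)$. The function

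$$f_\omega(u)=\Pr[A^+>A^-]-\Pr[A^+<A^-]$$

is continuous and odd. By Fact A.1, all $t$ of these functions vanish at a common $u$.

If a seed were good at both $\pm\theta(u)$, its two modes would differ by (2). That would give $|f_\omega(u)|\ge\frac9{16}-\frac7{16}>0$. So every selected seed fails to be good at one of these two parameters. Averaging over both gives $\ell^*\ge t/(32L)$. ∎

## G The Lower Bound for Many Seeds

Throughout this appendix, assume $m\le k$ and $n\ge10^6k^2\ln(2m)$. Put $h_0=\frac12\sqrt{m/k}$.

### G.1 A prior with one mask per seed

Let $B_1,\dots,B_L\subseteq[n]$ be sets of size at most $2k$, and put $D=\frac1n\sum_\omega|B_\omega|$. Choose $h$ with

$$h_0\le h\le\tfrac12,\qquad 512\,h^2D\le\ln(2m).\tag{3}$$

For $u\in\mathbb R^m$, let $p_u$ be the law on $\mathcal X$ with $p_u(x)\propto e^{\langle u,x\rangle}$. Let $M(u)$ be its mean and $K(u)$ its covariance matrix. The Jacobian of $M$ is $K$, and $\operatorname{tr}K(u)=1-\|M(u)\|_2^2$.

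Draw $\theta$ uniformly from $[-h,h]^m$. Independently, draw independent *masks* $\xi_1,\dots,\xi_L\sim\mathcal N(0,16h^2I_m)$. Given these, draw the states independently:

$$x_i\sim p_{\theta+\zeta_i},\qquad \zeta_i=\sum_{\omega:\ i\in B_\omega}\xi_\omega.$$

The next lemma says that, despite the masks, a good action must be aligned with $\theta$.

**Lemma G.1.** *Any $\Sigma$-valued random variable $A$, jointly distributed with the above, satisfies*

$$\mathbb E\operatorname{reg}(A,\theta)\le20m\Big(\mathbb E\operatorname{reg}(A,\bar x)+\frac h{160}\Big).$$

*Proof.* Let $I$ be an independent uniform agent. Put $\beta(\theta)=\mathbb E[\bar x\mid\theta]=\mathbb E[M(\theta+\zeta_I)\mid\theta]$.

*The mean responds to $\theta$.* On average, $I$ belongs to $D$ of the sets. By Fact A.2, Jensen's inequality and (3),

$$\mathbb E\|\zeta_I\|_\infty\le4h\sqrt{2D\ln(2m)}\le\tfrac14\ln(2m).$$

So $\|\zeta_I\|_\infty\le\frac12\ln(2m)$ with probability at least $\frac12$. The normalizing constant of $p_u$ is at least $2m$, and $\|M(u)\|_1\le1$. On this event, therefore,

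$$\|M(\zeta_I)\|_2^2\le\|M(\zeta_I)\|_\infty\le\max_xp_{\zeta_I}(x)\le(2m)^{-1/2}\le2^{-1/2}.$$

Thus $\mathbb E\operatorname{tr}K(\zeta_I)\ge\frac17$. By symmetry of the coordinates, $\mathbb EK_{jj}(\zeta_I)\ge1/(7m)$.

Since $h\le\frac12$, we have $p_{\theta+u}\ge e^{-1}p_u$ pointwise, and hence $K_{jj}(\theta+u)\ge e^{-1}K_{jj}(u)$. It follows that $\partial_j\beta_j\ge1/(7em)\ge1/(20m)$ on the cube. Reflecting coordinate $j$ shows that $\beta_j=0$ when $\theta_j=0$. So $\beta_j$ has the sign of $\theta_j$, and $|\beta_j|\ge|\theta_j|/(20m)$. This gives

$$\operatorname{reg}(\sigma,\theta)\le20m\operatorname{reg}(\sigma,\beta(\theta))\qquad\text{for all }\sigma\in\Sigma.\tag{4}$$

*The masks nearly cancel.* Let $\hat\beta=\frac1n\sum_iM(\theta+\zeta_i)$. Its Jacobian with respect to $\xi_\omega$ is $\frac1n\sum_{i\in B_\omega}K(\theta+\zeta_i)$. This matrix is positive semidefinite with trace at most $|B_\omega|/n$, which bounds its Frobenius norm. Applying Fact A.2 for fixed $\theta$ gives

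$$\mathbb E\|\hat\beta-\beta\|_2^2\le16h^2\sum_\omega\frac{|B_\omega|^2}{n^2}\le\frac{32h^2Dk}n\le\frac{k\ln(2m)}{16n}.$$

Given $\theta$ and the masks, $\bar x$ has mean $\hat\beta$ and total variance at most $1/n$. Hence

$$\mathbb E\|\bar x-\beta\|_1\le\sqrt{2mk\ln(2m)/n}\le h_0/320\le h/320.$$

Combining this with (4) and the Lipschitz property of $\operatorname{reg}$ proves the lemma. ∎

### G.2 Accuracy forces disagreement

We integrate by parts, as in fingerprinting arguments (Dwork et al., 2015; Lyu and Talwar, 2025). Here we do so along directions in which $\theta$ changes but the law of the heavy agents does not. Put $\tau_j=(h^2-\theta_j^2)/2$.

**Lemma G.2.** *Let the $B_\omega$ be the heavy sets of the policy, and let $h$ satisfy (3). Suppose that $h\le\sqrt m/k^{1/4}$, or that the policy has no private coins. Then $\ell^*\ge h/160$.*

*Proof.* Draw $x$ from the prior, which is the same for all seeds. Fix $\omega$, and put

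$$\epsilon=\mathbb E\operatorname{reg}(A,\bar x),\qquad\delta=\mathbb E\big[1-\max_\sigma q_\omega(\sigma\mid x)\big].$$

It suffices to show that $\epsilon+\delta\ge h/160$.

*Conditioning.* Let $z=\theta+\xi_\omega$. Let $\mathcal G$ consist of $z$, all masks other than $\xi_\omega$, and the heavy states $x_{B_\omega}$. For $i\in B_\omega$, the parameter $\theta+\zeta_i$ is a function of $z$ and the other masks. So the heavy states carry no further information about $\theta$. Given $\mathcal G$, the density of $\theta$ on the cube is therefore proportional to

$$\exp\big(-\|z-\theta\|_2^2/(32h^2)\big).$$

Given $(\mathcal G,\theta)$, the states outside $B_\omega$ are independent with laws $p_{\theta+\zeta_i}$, where $\zeta_i$ is determined by $\mathcal G$.

Put $\bar q_\sigma(\theta)=\Pr[A=\sigma\mid\mathcal G,\theta]$, and let $\mathcal E$ be the event $\max_\sigma\bar q_\sigma<\frac34$. Lemma E.2, applied conditionally, and Markov's inequality give

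$$\Pr[\mathcal E]\le16\delta.\tag{5}$$

All derivatives below are in $\theta$, with $\mathcal G$ fixed. The score of the sample is $S=\sum_{i\in\Delta\setminus B_\omega}(x_i-M(\theta+\zeta_i))$. Given $\mathcal G$, $\theta$ and the private coins, $\langle v,S\rangle$ has mean zero and variance at most $k\|v\|_\infty^2$. Hence

$$|\langle v,\nabla\bar q_\sigma\rangle|=\Big|\mathbb E\big[(\mathbf 1\{A=\sigma\}-\tfrac12)\langle v,S\rangle\mid\mathcal G,\theta\big]\Big|\le\tfrac12\sqrt k\,\|v\|_\infty.\tag{6}$$

*A smoothed mode.* Choose a $C^1$ function $\phi$ with $\phi=0$ on $[0,\frac12]$, $\phi=1$ on $[\frac34,1]$, and $0\le\phi'\le6$. Define

$$\Psi(\theta)=\sum_\sigma\phi(\bar q_\sigma(\theta))\,\sigma.$$

At most one $\bar q_\sigma$ exceeds $\frac12$, so $\|\Psi\|_\infty\le1$. We bound $\mathbb E\langle\Psi,\theta\rangle$ from both sides.

*Lower bound.* Off $\mathcal E$, the vector $\Psi$ is an action that is played with conditional probability at least $\frac34$. On $\mathcal E$, we have $\|\theta\|_1-\langle\Psi,\theta\rangle\le2mh$. Since $\mathbb E\|\theta\|_1=mh/2$, inequality (5) and Lemma G.1 give

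$$\mathbb E\langle\Psi,\theta\rangle\ge\frac{mh}2-\frac43\mathbb E\operatorname{reg}(A,\theta)-32mh\delta\ge\frac{mh}3-\frac{80}3m\epsilon-32mh\delta.\tag{7}$$

*Upper bound.* The weight $\tau_j$ vanishes at $\theta_j=\pm h$, and $\partial_j\tau_j=-\theta_j$. The logarithmic derivative of the conditional density is $(z_j-\theta_j)/(16h^2)=\xi_{\omega,j}/(16h^2)$. Integrating by parts and then averaging over $\mathcal G$ gives

$$\mathbb E\langle\Psi,\theta\rangle=\mathbb E\sum_j\tau_j\,\partial_j\Psi_j+\frac1{16h^2}\,\mathbb E\sum_j\tau_j\Psi_j\xi_{\omega,j}.$$

Unconditionally, $\theta$ and $\xi_\omega$ are independent, with $\mathbb E\tau_j=h^2/3$ and $\mathbb E|\xi_{\omega,j}|\le4h$. So the second term is at most $mh/12$.

The sum in the first term equals $\sum_\sigma\phi'(\bar q_\sigma)\langle(\tau_j\sigma_j)_j,\nabla\bar q_\sigma\rangle$. It has at most one nonzero summand, and it vanishes off $\mathcal E$. By (6), it is at most $\frac32\sqrt k\,h^2\,\mathbf 1_{\mathcal E}$. With (5), we obtain

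$$\mathbb E\langle\Psi,\theta\rangle\le24\sqrt k\,h^2\delta+\frac{mh}{12}.\tag{8}$$

*Conclusion.* Combining (7) and (8) and dividing by $mh$,

$$\frac14\le\frac{80\epsilon}{3h}+\Big(32+\frac{24\sqrt k\,h}m\Big)\delta.$$

If $h^2\le m/\sqrt k$, the coefficient of $\delta$ is at most $16/h+24/h=40/h$. If there are no private coins, then $\delta=0$. In both cases $\frac14\le40(\epsilon+\delta)/h$. ∎

### G.3 The sampling floor

**Lemma G.3.** *Every policy has $\ell^*\ge h_0/160$.*

*Proof.* Use the prior of Section G.1 with all sets empty and $h=h_0$. Fix a seed. Let $\Psi(\theta)=\mathbb E[A\mid\theta]$ and $S=\sum_{i\in\Delta}(x_i-M(\theta))$. Then $\partial_j\Psi_j=\mathbb E[A_jS_j\mid\theta]$ and $\mathbb E\|S\|_2^2\le k$. Integration by parts against the uniform density gives

$$\mathbb E\langle A,\theta\rangle=\mathbb E\sum_j\tau_j\,\partial_j\Psi_j\le\frac{h^2}2\sqrt{mk}=\frac{mh}4.$$

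So $\mathbb E\operatorname{reg}(A,\theta)\ge mh/4$. Lemma G.1 now gives $\mathbb E\operatorname{reg}(A,\bar x)\ge h/80-h/160$. ∎

## H Completing the Proofs

*Proof of Theorems 4.3 and 4.4.*

**Upper bounds.** Every normalized gap is at most $1$. By Assumption 2.2, $H\sqrt{d/n}\le\sqrt{d/k}\le\min\{R_{\rm priv},R_{\rm com}\}$. It remains to compare the costs in Theorem 4.2 with the two rates.

The common sample costs at most $\sqrt2R_{\rm com}$ and uses no private coins. The other two protocols use private uniform samples. The shifted grid costs at most $4d^{1/4}R_{\rm priv}$, and at most $5d/L$ when $L\le(dk)^{1/4}$. Coupled noise costs at most $7\log_2(k+1)R_{\rm priv}$, and at most $13\sqrt d/k^{1/4}$ when $L\ge\sqrt d\,k^{1/4}\log_2(k+1)$. This proves all three upper bounds.

**Lower bounds.** Take $m=\min\{k,\max(1,\lfloor d/18\rfloor)\}$. Then $M_m$ has at most $d$ local states, and $2m\le d$. Assumption 2.2 implies the conditions on $n$ in Appendices F and G. By Lemma E.1, it suffices to bound $\ell^*$ for an arbitrary policy.

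If $m=k$, Lemma G.3 gives $\ell^*\ge1/320$, and we are done. Otherwise $m\ge d/36$ and $\ln(2m)\ge\frac16\ln d$. Lemmas F.1 and G.3 then give

$$\ell^*\ge c\min\{1,d/L\},\qquad\ell^*\ge c\min\{1,\sqrt{d/k}\}.\tag{9}$$

Next, put

$$h=\min\left\{\frac12,\ \frac{\sqrt m}{k^{1/4}},\ \sqrt{\frac{n\ln(2m)}{1024\,kL}}\right\}.$$

The heavy sets have $D\le2kL/n$, so $512h^2D\le\ln(2m)$. If $h\ge h_0$, Lemma G.2 gives $\ell^*\ge h/160$. If $h<h_0$, Lemma G.3 gives the same bound. Hence

$$\ell^*\ge c\min\left\{1,\ \frac{\sqrt d}{k^{1/4}},\ \sqrt{\frac{n\ln d}{kL}}\right\}.\tag{10}$$

The sum of the three minima in (9) and (10) is at least $\min\{1,R_{\rm priv},R_{\rm com}\}$. This proves Theorem 4.3.

Without private coins, Lemma G.2 lets us omit the second entry in the definition of $h$. Together with (9), this gives $\ell^*\ge c\min\{1,R_{\rm com}\}$. With private uniform samples, each agent is sampled with probability $k/n\le\frac12$, so $D=0$ and we may omit the third entry. Together with (9), this gives $\ell^*\ge c\min\{1,R_{\rm priv}\}$, which completes the proof of Theorem 4.4. ∎
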